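# The price of perfect coherence in multiple testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous confidence bounds for true discoveries are called coherent if interpolation cannot improve them, and perfectly coherent if no logical argument can. The perfectly coherent procedures are the closed testing procedures, and every procedure is dominated by one of them. We ask whether attention can still be restricted to this class when bounds must be computed in polynomial time. From any list of bounds on $m$ hypotheses, a coherent procedure at least as good as repeated interpolation can be computed in polynomial time. However, unless $\mathsf P=\mathsf{NP}$, every polynomial-time perfectly coherent procedure sometimes reports nearly $m/4$ fewer true discoveries. The constant is sharp: we construct a weighted closed testing procedure that never loses more than $m/4$. More generally, we determine the optimal guarantee as a function of the size of the discovery set and its interpolated bound.

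## 1. Introduction

A true discovery guarantee (TDG) procedure gives simultaneous lower confidence bounds for the number of false hypotheses in all subsets of a family. Closed testing is the standard way of constructing such bounds (Goeman and Solari, 2011). It is also a design principle. Every TDG procedure is dominated by a closed testing procedure, so it appears sufficient to look only at these (Goeman et al., 2021).

Goeman et al. (2021) called a procedure *coherent* if it is unchanged by *interpolation*, an operation that combines two bounds into a third. Their Corollary 1 asserted that coherent procedures are already closed testing procedures. Tran, Leung and Hemerik (2026) showed that this is false. Closed testing corresponds instead to *perfect coherence*, which is reached by an operation they call *maximization*. Périer et al. (2026) obtained the same characterization under the name strong coherence.

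This correction has a computational side, because maximization is NP-hard (Blanchard et al., 2020). A procedure that is coherent and easy to compute may be dominated only by closed testing procedures that cannot be evaluated efficiently. That would matter little if some tractable closed testing procedure were always nearly as good. NP-hardness alone leaves this possible, since it only forces the occasional loss of one discovery. We therefore ask: *how much power does it cost to be perfectly coherent, rather than coherent, in polynomial time?*

We answer this question in the meta-analysis setting proposed by Tran et al. (2026), where the input is a list of bounds on overlapping subsets of $m$ hypotheses. Coherence costs nothing (Section 2). Perfect coherence can be achieved with a false discovery bound of at most $\sqrt{m\check V}$, where $\check V$ is the bound from repeated interpolation, so at most $m/4$ discoveries are lost (Section 3). We refine this guarantee to depend on the size of the set, and prove that the refinement is asymptotically optimal unless $\mathsf P=\mathsf{NP}$ (Section 3.1). Hence the constant $1/4$ is sharp, and the design principle fails among polynomial-time procedures (Section 3.2). In the Discussion (Section 4), we show under a standard average-case hypothesis that a linear loss also occurs for randomly chosen studies.

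## 2. Coherence in polynomial time

Consider hypotheses $H_i$ indexed by $I=\{1,\dots,m\}$, and let $I_1\subseteq I$ index the false ones. Fix $\alpha\in(0,1)$. A TDG procedure is a random function $d:2^I\to\mathbb Z$ with $0\le d(S)\le|S|$ such that, under every distribution in the model,
$$
\Pr\big(d(S)\le|S\cap I_1|\text{ for all }S\subseteq I\big)\ge1-\alpha .
$$
We write $V_d(S)=|S|-d(S)$ for the corresponding upper bound on false discoveries.

Interpolation replaces $d(S)$ by $\max_{U\subseteq I}\{d(U)-|U\setminus S|+d(S\setminus U)\}$. Repeating it until nothing changes gives a coherent procedure $\check d$, and we put $\check V=V_{\check d}$. By Lemma 3 of Goeman et al. (2021), $d$ is coherent if and only if
$$
V_d(U)\le V_d(U\cup U')\le V_d(U)+V_d(U')\quad\text{for all disjoint }U,U'\subseteq I. \tag{2.1}
$$
Maximization is defined by
$$
\tilde d(S)=\min_{J\in\mathcal A(d)}|J\cap S|,\qquad 
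\mathcal A(d)=\{J\subseteq I: d(U)\le|J\cap U|\text{ for all }U\subseteq I\},
$$
and $d$ is perfectly coherent if $d=\tilde d$.

We call a realization of $d$ a *report*. It is given by listing the sets $R_1,\dots,R_n$ on which $d$ is positive, together with their bounds. A *rule* turns each report $d$ into a function $e:2^I\to\mathbb Z$ with $0\le e(S)\le|S|$. It may use an independent random seed, which is shared by all $S$. A rule is

- *valid* if $e$ is a TDG procedure whenever $d$ is one;
- *efficient* if $e(S)$ can be computed, for any given $S$, in time polynomial in $m+n$;
- *coherent*, or *perfectly coherent*, if all of its outputs are.

We do not require $e\ge d$, so a rule may give up information in exchange for tractability. The two results of this section are proved in Appendix A.

**Lemma 1.** *A valid rule satisfies*
$$
\Pr\big(J\in\mathcal A(e)\big)\ge1-\alpha\quad\text{for every report $d$ and every }J\in\mathcal A(d), \tag{2.2}
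$$
*where the probability is over the seed. A deterministic rule is valid if and only if $e\le\tilde d$ for every report.*

Our lower bounds use validity only through (2.2). The proof shows that validity in a simple Gaussian meta-analysis model already forces this condition.

For $x\in\mathbb R^m$ write $x(S)=\sum_{i\in S}x_i$, and define
$$
\mathcal K=\{x\in[0,1]^m: x(R_k)\le V_d(R_k)\text{ for }k=1,\dots,n\},
\qquad
\hat d(S)=|S|-\Big\lceil\max_{x\in\mathcal K}x(S)\Big\rceil .
$$
The polytope $\mathcal K$ contains the indicator vector of $I\setminus J$ for each $J\in\mathcal A(d)$. It is the usual linear programming relaxation, which Tran et al. (2026) use to prove their Theorem 3.

**Proposition 2.** *The rule $d\mapsto\hat d$ is valid, efficient and coherent, and $\check d\le\hat d\le\tilde d$.*

Thus everything that interpolation can deliver is available, coherently, in polynomial time. This makes $\check d$ a fair benchmark for efficient rules.

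## 3. Perfect coherence in polynomial time

A function $e$ is perfectly coherent if and only if
$$
V_e(S)=\max\{|N|:N\subseteq S,\ N\in\mathcal N\}\quad\text{for all }S\subseteq I \tag{3.1}
$$
for some nonempty family $\mathcal N$ that is closed under taking subsets (Tran et al., 2026, Theorem 5 and Lemmas 9–10). In that case $\mathcal N=\{N:e(N)=0\}$, and its members index the intersection hypotheses that closed testing does not reject.

Our constructions use weighted local tests. For a vector $w\ge0$, let
$$
\tau(w)=\max_{y\in\mathcal K}w\cdot y .
$$
Given a finite collection $\mathcal W$ of such vectors, define $e$ by (3.1) with
$$
\mathcal N=\{N\subseteq I:w(N)\le\tau(w)\text{ for all }w\in\mathcal W\}. \tag{3.2}
$$
If $J\in\mathcal A(d)$, then every subset of $I\setminus J$ belongs to $\mathcal N$. Hence $e\le\tilde d$, and the rule is valid however the weights depend on the report. With a single weight vector, $V_e(S)$ is found by adding up the smallest weights in $S$ for as long as their sum stays at most $\tau(w)$.

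The following theorem, proved in Appendix B, shows that one vector can summarize any report with a bounded loss.

**Theorem 3.** *There is a deterministic, valid, efficient and perfectly coherent rule, given by (3.2) with a single weight vector, such that for every report and every $S\subseteq I$,*
$$
V_e(S)\le\sqrt{m\,\check V(S)}\qquad\text{and}\qquad e(S)\ge\check d(S)-\frac m4 .
$$

The idea is to take $w_i=1/x_i$, where $x$ maximizes $\prod_ix_i$ over $\mathcal K$. If the maximum is positive, optimality gives $\tau(w)=m$. The local test then rejects $N$ when $\sum_{i\in N}1/x_i>m$. The proof uses a computable version of these weights that also allows zero coordinates.

**Example 3.1.** Suppose that $d(\{i,j\})=1$ for the edges of a graph on $I$, and use the ideal weights just described. For a triangle, which is the counterexample of Tran et al. (2026), we have $x_i=1/2$ and $e(S)=(|S|-1)_+$. This equals $\tilde d$ and improves on interpolation.

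For any graph with a perfect matching, we again have $x_i=1/2$, and now $e(S)=(|S|-m/2)_+$. If $4$ divides $m$ and $S$ is a union of $m/4$ matched pairs, then $e(S)=0$ while $\check d(S)\ge m/4$.

The example suggests why a loss may be unavoidable. An efficient rule may be unable to exclude that some $m/2$ hypotheses are all true. A coherent rule can allow for this in its bound for $I$ without saying which hypotheses they are. By (3.1), a perfectly coherent rule must name such a set and report no discoveries in it, even when no set of that size is compatible with the report.

Two of these ideas have precedents elsewhere. The maximizer of $\prod_i x_i$ is the proportionally fair point of Kelly (1997), and its optimality condition underlies the entropy splitting theorem of Csiszár et al. (1990). Related convex arguments approximate set functions within a factor of about $\sqrt m$ (Goemans et al., 2009; Badanidiyuru et al., 2012). Also, (3.1) says that $V_e$ optimizes exactly over a fixed range. This resembles the maximal-in-range condition of mechanism design (Nisan and Ronen, 2007), where such exactness requirements are known to weaken polynomial-time algorithms (Papadimitriou et al., 2008). Within multiple testing, Clerico et al. (2026) study closed testing when the *information* available for each bound is restricted. Here every bound may use the whole report, and only computation is restricted.

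### 3.1. How much must an efficient rule lose?

Theorem 3 can be improved for large sets. For $s\in[0,1]$ and $v\ge0$, define
$$
\psi(s,v)=\min\left\{s,\ \frac{v+\sqrt{v^2+4v(1-s)}}2\right\}.
$$
The second expression is the nonnegative root of $\gamma^2=v(1-s+\gamma)$. For $s>0$, it is at least $s$ exactly when $v\ge s^2$. The next two theorems identify $\psi$ as the optimal guarantee. They are proved in Appendices B and C.

**Theorem 4.** *There is a deterministic, valid, efficient and perfectly coherent rule such that*
$$
\frac{V_e(S)}m\le\psi\left(\frac{|S|}m,\frac{\check V(S)}m\right)+o(1)\qquad\text{as }m\to\infty,
$$
*uniformly over all reports and all $S\subseteq I$.*

The assumption $\mathsf{NP}\not\subseteq\mathsf{BPP}$ below means that NP-hard problems have no randomized polynomial-time algorithms.

**Theorem 5.** *Suppose that $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Let $0<s<1$, $0<v\le s^2$ and $0<\varepsilon<1-\alpha$. For every valid, efficient and perfectly coherent rule, there are reports with arbitrarily large $m$ for which, with probability at least $1-\alpha-\varepsilon$, some $S\subseteq I$ satisfies*
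$$
\left|\frac{|S|}m-s\right|\le\varepsilon,\qquad 
\frac{\check V(S)}m\le v+\varepsilon,\qquad 
\frac{V_e(S)}m\ge\psi(s,v)-\varepsilon .
$$
*If $v=s^2$, then $S$ can be chosen with $e(S)=0$. For deterministic rules it suffices to assume $\mathsf P\ne\mathsf{NP}$.*

For instance, suppose that interpolation bounds the false discovery proportion of $S$ by $10\%$. If $S$ contains nine tenths of the hypotheses, the best bound that an efficient closed testing rule can promise is about $17\%$. If $S$ contains half of them, it is about $37\%$. If $S$ contains a tenth, it is $100\%$.

### 3.2. Efficient closed testing procedures are not a complete class

Taking $v=s^2$ in Theorem 5 gives the answer to our question.

**Corollary 6.** *Suppose that $\mathsf P\ne\mathsf{NP}$, and consider deterministic, valid and efficient rules.*

*(i) The smallest attainable value of*
$$
\limsup_{m\to\infty}\ \frac1m\max_{d,\,S}\big\{\check d(S)-e(S)\big\}
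$$
*is $0$ among coherent rules and $1/4$ among perfectly coherent rules.*

*(ii) For every perfectly coherent rule and every $\varepsilon\in(0,1)$, there are a report and a set $S$ with $|S|\ge\varepsilon m/3$ such that $e(S)=0$ and $\hat d(S)\ge\check d(S)\ge(1-\varepsilon)|S|$.*

This is consistent with the admissibility theorem of Goeman et al. (2021), since $\hat d$ is dominated by the closed testing procedure $\tilde d$. It shows that no *efficient* closed testing rule dominates $\hat d$, even approximately.

A similar obstruction holds without any complexity assumption if $d$ is a coherent procedure supplied as a black box. Returning $d(S)$ is then a valid coherent rule that needs one evaluation.

**Proposition 7.** *Consider a valid, perfectly coherent rule that, on coherent reports, computes $e(I)$ from at most $q\ge1$ adaptively chosen values of $d$. Its running time is unrestricted. For every integer $1\le r\le m$ and every $\delta\in(0,1)$, there is a coherent report $d$ for which, with probability at least $1-\alpha-\delta$, some $S$ of size $r$ satisfies*
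$$
e(S)=0\qquad\text{and}\qquad d(S)\ge r-\frac{r^2}m-\sqrt{\frac r2\log\frac q\delta}-1 .
$$

With $r=\lfloor m/2\rfloor$, the loss is at least $(1/4-o(1))m$ for any subexponential number of evaluations. Both results are proved in Appendix C.

## 4. Discussion

The reports in Theorem 5 come from a hardness reduction, but a linear loss can also be expected in a very simple meta-analysis. Suppose that each of $\Delta m$ studies examines three hypotheses, chosen uniformly and independently of the other studies, and reports that at least one of them is false.

We use the random 3-SAT hypothesis of Feige (2002) in the following form. For every constant $C$, no randomized polynomial-time algorithm that never refutes a satisfiable formula can, for all large $r$, refute a random 3-CNF formula with $r$ variables and $Cr$ clauses with probability at least $1/2$.

**Proposition 8.** *Assume this hypothesis. Let $0<\varepsilon<1/6$, and let $\Delta\ge2/\varepsilon^3$ be an integer. For every deterministic, valid, efficient and perfectly coherent rule, there are infinitely many $m$ for which, with probability at least $1/2-\varepsilon$ over the choice of studies, some $S$ of size $m/2$ satisfies $e(S)=0$ and $\check d(S)\ge(1/6-\varepsilon)m$.*

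The proof is in Appendix D.

Our lower bounds concern rules that see only the reported bounds and must handle many overlapping studies. Structure can remove the loss. For nested, forest-structured or totally unimodular support families, $\check d=\tilde d$ (Blanchard et al., 2020; Durand et al., 2020; Tran et al., 2026), so $\hat d$ is itself perfectly coherent. We also note that the error term in Theorem 4 vanishes very slowly. That theorem identifies the optimum, while the rule in Theorem 3 is much simpler to use.

For unstructured overlap, there are two ways to make closed testing tractable. One can weaken the local tests until the bounds can be computed exactly, or keep the local tests and approximate the bounds conservatively, as $\hat d$ does. Corollary 6 shows that the first approach cannot in general replace the second.

## References

Badanidiyuru, A., Dobzinski, S., Fu, H., Kleinberg, R., Nisan, N. and Roughgarden, T. (2012). Sketching valuation functions. *Proc. SODA*.

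Blanchard, G., Neuvial, P. and Roquain, E. (2020). Post hoc confidence bounds on false positives using reference families. *Ann. Statist.* 48, 1281–1303.

Clerico, E., Ota, H. and Imaizumi, M. (2026). Local simultaneous true-discovery bounds. arXiv:2612.07282.

Csiszár, I., Körner, J., Lovász, L., Marton, K. and Simonyi, G. (1990). Entropy splitting for antiblocking corners and perfect graphs. *Combinatorica* 10, 27–40.

Durand, G., Blanchard, G., Neuvial, P. and Roquain, E. (2020). Post hoc false positive control for structured hypotheses. *Scand. J. Statist.* 47, 1114–1148.

Feige, U. (2002). Relations between average case complexity and approximation complexity. *Proc. STOC*.

Frank, M. and Wolfe, P. (1956). An algorithm for quadratic programming. *Naval Res. Logist. Quart.* 3, 95–110.

Goeman, J. J., Hemerik, J. and Solari, A. (2021). Only closed testing procedures are admissible for controlling false discovery proportions. *Ann. Statist.* 49, 1218–1238.

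Goeman, J. J. and Solari, A. (2011). Multiple testing for exploratory research. *Statist. Sci.* 26, 584–597.

Goemans, M. X., Harvey, N. J. A., Iwata, S. and Mirrokni, V. (2009). Approximating submodular functions everywhere. *Proc. SODA*.

Guruswami, V. and Lee, E. (2018). Strong inapproximability results on balanced rainbow-colorable hypergraphs. *Combinatorica* 38, 547–599. Also ECCC TR14-043.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Kannan, R. (1987). Minkowski's convex body theorem and integer programming. *Math. Oper. Res.* 12, 415–440.

Kelly, F. (1997). Charging and rate control for elastic traffic. *Eur. Trans. Telecommun.* 8, 33–37.

Nisan, N. and Ronen, A. (2007). Computationally feasible VCG mechanisms. *J. Artificial Intelligence Res.* 29, 19–47.

Papadimitriou, C., Schapira, M. and Singer, Y. (2008). On the hardness of being truthful. *Proc. FOCS*.

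Périer, R., Blanchard, G. and Durand, G. (2026). On strongly coherent confidence envelopes for the false discoveries. arXiv:2610.22601.

Svitkina, Z. and Fleischer, L. (2011). Submodular approximation: sampling-based algorithms and lower bounds. *SIAM J. Comput.* 40, 1715–1737.

Tran, N., Leung, D. and Hemerik, J. (2026). Interpolation and coherence in multiple testing. arXiv:2610.18205.

## Appendix A. Proofs of Lemma 1 and Proposition 2

### A.1. Proof of Lemma 1

Fix a report $d$ with support sets $R_1,\dots,R_n$, and fix $J\in\mathcal A(d)$. Consider a model in which study $k$ observes $X_{ki}\sim N(\mu_{ki},1)$ for $i\in R_k$, all independently. Let $H_i$ state that $\mu_{ki}\le0$ for every $k$ with $i\in R_k$. Choose $z$ such that $(1-\Phi(z))\sum_k|R_k|\le\alpha$, and let study $k$ report the number of $i\in R_k$ with $X_{ki}>z$. By the union bound, these counts form a TDG procedure.

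For each $k$, set $\mu_{ki}=t$ for exactly $d(R_k)$ indices in $J\cap R_k$, and set $\mu_{ki}=-t$ for the others, where $t>0$. Then $I_1\subseteq J$, so $J\notin\mathcal A(e)$ implies $I_1\notin\mathcal A(e)$. The probability $p_t$ that the observed report equals $d$ tends to one as $t\to\infty$. Since the seed is independent of the data, the output $e$ on input $d$ of a valid rule satisfies
$$
p_t\Pr\big(J\notin\mathcal A(e)\big)\le\alpha .
$$
Letting $t\to\infty$ gives (2.2).

For a deterministic rule, (2.2) says that $\mathcal A(d)\subseteq\mathcal A(e)$, which is equivalent to $e\le\tilde d$. Conversely, under this inclusion the bounds of $e$ are correct whenever those of $d$ are. ∎

Taking $J=I$ shows that every report, including those in our lower bounds, can occur in this model with probability arbitrarily close to one.

### A.2. Proof of Proposition 2

Each value of $\hat d$ requires one linear program, so the rule is efficient. The function $S\mapsto\max_{x\in\mathcal K}x(S)$ is nondecreasing and subadditive. Rounding up preserves both properties, so $\hat d$ is coherent by (2.1).

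The constraints defining $\mathcal K$ give $\hat d\ge d$. Interpolation preserves pointwise inequalities and leaves $\hat d$ unchanged, so $\hat d\ge\check d$. Finally, $\mathcal K$ contains the indicator of $I\setminus J$ for every $J\in\mathcal A(d)$, and hence $\hat d(S)\le|S\cap J|$. Therefore $\hat d\le\tilde d$, and the rule is valid by Lemma 1. ∎

We record the consequence
$$
x(S)\le V_{\hat d}(S)\le\check V(S)\quad\text{for all }x\in\mathcal K\text{ and }S\subseteq I. \tag{A.1}
$$
Appendix B uses $\check V$ only as an integer upper bound on $x(S)$ that is at most $m$. Theorems 3 and 4 therefore also hold with $\hat d$ in place of $\check d$.

## Appendix B. Results and proofs relating to Theorems 3 and 4

### B.1. A technical result for proving Theorems 3 and 4

For $c\in(0,1]$, let $g_c(t)=c/\max\{t,c\}$ on $[0,1]$. Then $0<g_c\le1$ and $t\,g_c(t)\le c$, and $g_c$ is $(1/c)$-Lipschitz.

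**Lemma 9.** *Given a report and rationals $c,\delta\in(0,1]$, one can compute a rational $x\in\mathcal K$ such that the weights $w_i=g_c(x_i)$ satisfy*
$$
\tau(w)\le w\cdot x+\delta .
$$
*The running time is polynomial in the input length, $1/c$ and $1/\delta$.*

*Proof.* We apply the method of Frank and Wolfe (1956) to
$$
G(x)=\sum_{i\in I}\int_0^{x_i}g_c(t)\,dt,
$$
which takes values in $[0,m]$ and has gradient $w$. Put $\rho=c\delta/m$ and $h=\rho\delta/(4m)$, and start from $x=0$.

At each step, find $y\in\mathcal K$ maximizing $w\cdot y$, and stop if $w\cdot(y-x)\le\delta$. Otherwise, the Lipschitz property gives
$$
G\big(x+\rho(y-x)\big)\ge G(x)+\rho\,w\cdot(y-x)-\frac{\rho^2m}{2c}>G(x)+\frac{\rho\delta}2 .
$$
Let the next iterate be $x+\rho(y-x)$ with each coordinate rounded down to a multiple of $h$. It lies in $\mathcal K$, because $\mathcal K$ is convex and closed under decreasing coordinates towards zero. Rounding lowers $G$ by at most $mh=\rho\delta/4$.

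Each step thus increases $G$ by more than $\rho\delta/4$, so there are at most $4m^2/(c\delta^2)$ steps. Because the iterates lie on a fixed grid, every linear program has polynomial encoding length. ∎

### B.2. Proof of Theorem 3

Apply Lemma 9 with $c=1/(2m)$ and $\delta=1/(4m^2)$, and take $\mathcal W=\{w\}$ in (3.2). As explained in Section 3, the resulting rule is valid, efficient and perfectly coherent. Since $w_ix_i\le c$,
$$
\tau(w)\le cm+\delta<1 .
$$

Fix $S$, and let $N\subseteq S$ attain the maximum in (3.1). Every $i\in N$ has $w_i\le\tau(w)<1$, and hence $w_ix_i=c$. By the Cauchy–Schwarz inequality and (A.1),
$$
c|N|^2=\Big(\sum_{i\in N}\sqrt{w_ix_i}\Big)^2\le w(N)\,x(N)\le(cm+\delta)\check V(S).
$$
Dividing by $c$ and using $\check V(S)\le m$ gives $V_e(S)^2\le m\check V(S)+1/2$. Both $V_e(S)^2$ and $m\check V(S)$ are integers, so $V_e(S)^2\le m\check V(S)$. Consequently,
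$$
\check d(S)-e(S)=V_e(S)-\check V(S)\le V_e(S)-\frac{V_e(S)^2}m\le\frac m4 . \qquad ∎
$$

### B.3. Proof of Theorem 4

Let $L$ be the largest positive integer for which $T=(L+1)^L$ satisfies $T^T\le m$, or $L=1$ if there is none. Then $L\to\infty$ as $m\to\infty$.

For each $\theta\in\{1/L,2/L,\dots,1\}$, apply Lemma 9 with $c=\theta^2$ and $\delta=1$ to obtain $x^\theta$ and $w^\theta$. Let $\bar w^\theta$ be $w^\theta$ with each coordinate rounded down to a multiple of $1/L$. Use these $L$ rounded vectors in (3.2). The rule is valid and perfectly coherent.

*Efficiency.* Group the indices $i$ by the value of $(\bar w_i^\theta)_\theta$. There are at most $T$ groups, and whether $N\in\mathcal N$ depends only on how many elements $N$ takes from each. Hence $V_e(S)$ is the value of an integer program in at most $T$ variables. Such a program can be solved in time $T^{O(T)}$ times a polynomial in its length (Kannan, 1987). This is polynomial by the choice of $L$.

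*The guarantee.* Fix $S$, and let $N\subseteq S$ attain the maximum in (3.1). We may assume $N\ne\varnothing$. Put $D=m-|S|+|N|$, so that $0<|N|\le D\le m$. Choose a grid value $\theta$ within $1/L$ of $|N|/D$, and drop the superscripts. Since $N\in\mathcal N$ and $\bar w\le w$,
$$
w(N)\le\bar w(N)+\frac mL\le\tau(\bar w)+\frac mL\le\tau(w)+\frac mL\le w\cdot x+1+\frac mL . \tag{B.1}
$$

Next, consider the identity
$$
x(S)+w(N)-w\cdot x=\sum_{i\in N}\big\{x_i+w_i(1-x_i)\big\}+\sum_{i\in S\setminus N}x_i(1-w_i)-\sum_{i\notin S}w_ix_i .
$$
A term of the first sum equals $1$ if $x_i\le\theta^2$, and equals $x_i+\theta^2/x_i-\theta^2$ otherwise. In both cases it is at least $2\theta-\theta^2$. The second sum is nonnegative, and each term of the third is at most $\theta^2$. Therefore
$$
x(S)+w(N)-w\cdot x\ge2\theta|N|-\theta^2D=\frac{|N|^2}D-D\Big(\theta-\frac{|N|}D\Big)^2\ge\frac{|N|^2}D-\frac m{L^2}. \tag{B.2}
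$$

Combining (A.1), (B.1) and (B.2), and recalling that $|N|=V_e(S)$, we obtain
$$
V_e(S)^2\le\Big(\check V(S)+1+\frac{2m}L\Big)\big(m-|S|+V_e(S)\big).
$$
Solving this quadratic inequality and using $V_e(S)\le|S|$ gives
$$
\frac{V_e(S)}m\le\psi\Big(\frac{|S|}m,\ \frac{\check V(S)}m+\frac1m+\frac2L\Big).
$$
The theorem follows because $\psi$ is uniformly continuous on $[0,1]\times[0,4]$. ∎

## Appendix C. Results and proofs relating to Theorem 5

### C.1. A technical result for proving Theorem 5

We use the main theorem of Guruswami and Lee (2018) in the following form.

**Theorem 10 (Guruswami and Lee).** *Fix integers $Q,b\ge2$ and $\eta\in(0,1/2)$. Given a hypergraph on a vertex set $W$ whose edges all have $Qb$ vertices, it is NP-hard to distinguish between the following cases.*

*(a) The vertices can be coloured with $b$ colours so that every edge contains at least $Q-1$ vertices of each colour.*

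*(b) Every set of at least $\eta|W|$ vertices contains an edge.*

### C.2. Proof of Theorem 5

*Parameters.* Let $\gamma=\psi(s,v)$. Since $0<v\le s^2$, we have $0<\gamma\le s$ and $\gamma^2=v(1-s+\gamma)$. The numbers $\lambda=1-s+\gamma\in(0,1]$ and $\beta=\gamma/\lambda\in(0,1)$ satisfy
$$
\lambda\beta=\gamma,\qquad\lambda\beta+1-\lambda=s,\qquad\lambda\beta^2=v. \tag{C.1}
$$
Replace $\lambda$ and $\beta$ by rationals in the same intervals for which these equations hold to within $\varepsilon/3$. If $v=s^2$, then $\lambda=1$, and we keep that value. Write $\beta=a/b$ with integers $1\le a<b$. Fix an integer $Q\ge6/\varepsilon$, and put $\eta=\varepsilon/6$.

*The report.* Given a hypergraph as in Theorem 10, let $m=\lceil|W|/\lambda\rceil$ and $I=W\cup Z$, where $Z$ consists of $m-|W|$ new indices. Define
$$
d(R)=(b-a)(Q-1)\ \text{ for each edge }R,\qquad d(\{i\})=1\ \text{ for each }i\in Z,
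$$
and let $d$ be zero elsewhere. Apply the rule to $d$, and let $E$ be the event that $V_e(W)\ge\beta|W|$.

*The event $E$ is likely in case (a).* Let $N_0$ be the union of the $a$ largest colour classes, so that $|N_0|\ge\beta|W|$. Every edge has at least $(b-a)(Q-1)$ vertices outside $N_0$. Hence $J=I\setminus N_0$ belongs to $\mathcal A(d)$. If $J\in\mathcal A(e)$, then $e(W)\le|W|-|N_0|$. By (2.2), it follows that $\Pr(E)\ge1-\alpha$.

*The event $E$ is likely for arbitrarily large hypergraphs in case (b).* Suppose instead that $\Pr(E)<1-\alpha-\varepsilon$ for all sufficiently large hypergraphs in case (b). Since the rule is efficient, we can check whether $E$ occurs in polynomial time. With a constant number of independent seeds, we can estimate $\Pr(E)$ to within $\varepsilon/3$ with probability at least $2/3$. This distinguishes (a) from (b), with small instances handled by enumeration. Theorem 10 then gives $\mathsf{NP}\subseteq\mathsf{BPP}$. For a deterministic rule, $\Pr(E)\in\{0,1\}$, and a single evaluation gives $\mathsf P=\mathsf{NP}$.

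Hence there are arbitrarily large hypergraphs in case (b) with $\Pr(E)\ge1-\alpha-\varepsilon$. Fix one, and suppose that $E$ occurs.

*The set $S$.* By perfect coherence and (3.1), there is an $N\subseteq W$ with
$$
|N|=\lceil\beta|W|\rceil\qquad\text{and}\qquad e(N)=0 .
$$
Put $S=N\cup Z$. Then $V_e(S)\ge|N|$, again by (3.1).

By (b), we can remove disjoint edges from $N$ until fewer than $\eta|W|$ vertices remain. Each edge $R$ satisfies
$$
\check V(R)\le Qb-(b-a)(Q-1)=Qa+b-a\le(\beta+1/Q)|R| .
$$
Also, $\check V(\{i\})=0$ for $i\in Z$, and each remaining vertex contributes at most one. Subadditivity in (2.1) therefore gives
$$
\check V(S)\le(\beta+1/Q)|N|+\eta|W|\le\beta|N|+\varepsilon m/3 .
$$
As $|W|\to\infty$, we have $|N|/m\to\lambda\beta$ and $|Z|/m\to1-\lambda$. Since (C.1) holds to within $\varepsilon/3$, all three inequalities of the theorem hold for large $|W|$. If $v=s^2$, then $Z=\varnothing$, so $e(S)=e(N)=0$. ∎

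### C.3. Proof of Corollary 6

For (i), the maximum is nonnegative because $S=\varnothing$ is allowed. Proposition 2 gives a coherent rule with value $0$, and Theorem 3 gives a perfectly coherent rule with value at most $1/4$. Conversely, apply Theorem 5 with $s=1/2$, $v=1/4$ and a small tolerance $\varepsilon'$. It gives arbitrarily large reports and sets with $e(S)=0$ and $\check d(S)\ge(1/4-2\varepsilon')m$. Now let $\varepsilon'\to0$.

For (ii), apply Theorem 5 with $s=\varepsilon/2$ and $v=s^2$. For a sufficiently small tolerance $\varepsilon'$, the resulting set has $e(S)=0$ and $|S|\ge\varepsilon m/3$, and
$$
\frac{\check V(S)}{|S|}\le\frac{s^2+\varepsilon'}{s-\varepsilon'}\le\varepsilon . \qquad ∎
$$

### C.4. Proof of Proposition 7

We hide a random set from the queries, following Goemans et al. (2009) and Svitkina and Fleischer (2011). Put $t=\sqrt{(r/2)\log(q/\delta)}$. Define a report $d$, and a report $d_M$ for each $M\subseteq I$ of size $r$, by
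$$
V_d(U)=\big\lceil\min\{|U|,\ r|U|/m+t\}\big\rceil,\qquad V_{d_M}(U)=\max\{V_d(U),\,|U\cap M|\}.
$$
The expression inside the ceiling is a nondecreasing concave function of $|U|$ that vanishes at zero. Hence $V_d$ satisfies (2.1). This property is preserved under maxima, so all these reports are coherent.

Since $I\setminus M\in\mathcal A(d_M)$, condition (2.2) shows that on input $d_M$ the rule gives $V_e(I)\ge r$ with probability at least $1-\alpha$.

Now choose $M$ uniformly and independently of the seed. For fixed $U$, Hoeffding's (1963) inequality for sampling without replacement gives
$$
\Pr\big(d_M(U)\ne d(U)\big)\le\Pr\big(|U\cap M|>r|U|/m+t\big)\le\exp(-2t^2/r)=\delta/q .
$$
Given the seed, the queries made on input $d$ are fixed. With probability at least $1-\delta$, they receive the same answers under $d_M$, so the rule returns the same value $e(I)$. Thus, on input $d$, we have $V_e(I)\ge r$ with probability at least $1-\alpha-\delta$. On this event, (3.1) provides a set $S$ of size $r$ with $e(S)=0$, while $V_d(S)\le r^2/m+t+1$. ∎

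## Appendix D. Proof of Proposition 8

For large $m$, a fixed set of at least $\varepsilon m$ indices contains a uniform triple with probability at least $\varepsilon^3/2$. The probability that some such set contains no reported triple is therefore at most
$$
2^m\exp(-\Delta m\varepsilon^3/2)\le2^m\exp(-m)\to0 .
$$
Outside this event, removing disjoint triples and using (2.1) gives
$$
\check d(S)\ge(|S|-\varepsilon m)/3\quad\text{for all }S\subseteq I. \tag{D.1}
$$

Let $m=2r$, and identify $I$ with the literals of $r$ Boolean variables. A random clause is a uniform triple containing no complementary pair. A uniform triple contains such a pair with probability $3/(m-1)$. Given a random formula with $\Delta m$ clauses, replace each clause independently, with that probability, by a uniform triple that contains a complementary pair. The resulting triples are independent and uniform. Form the corresponding report, and refute the formula if $e(I)>m/2$.

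If the formula is satisfiable, the $m/2$ true literals of a satisfying assignment meet every triple, including the replacements. Lemma 1 then gives $e(I)\le\tilde d(I)\le m/2$. The algorithm therefore never refutes a satisfiable formula.

By the hypothesis, $\Pr(e(I)\le m/2)>1/2$ for infinitely many $m$. On this event, (3.1) provides a set $S$ of size $m/2$ with $e(S)=0$. Intersecting with the event (D.1), whose probability tends to one, completes the proof. ∎
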